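# A Likelihood Characterization of the Equivalence Classes of Chain Graphs

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Every list of conditional independence statements, graphical or not, defines a Gaussian model. When the list is the Lauritzen–Wermuth–Frydenberg (LWF) Markov property of a chain graph (CG), the maximum likelihood estimate is unique for every non-singular sample covariance matrix. We prove the converse: a list has this property whatever the dimensions of the variables only if it defines the same Gaussian models as some CG. Uniqueness for a single choice of dimensions, each at least three, already forces that model to be a CG model. No graph, smoothness or faithfulness is assumed. Consequently, the largest CGs index exactly the conditional independence structures with unique Gaussian estimates, and no other Markov property can add to them. The proof lets the model degenerate along almost deterministic linear relations, derives two local rules from the limits, and uses these rules to construct the graph.

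Key words: chain graph, Chebyshev set, conditional independence, largest chain graph, Markov equivalence, maximum likelihood, multimodality

## 1. Introduction

Chain graphs (CGs) were introduced by Lauritzen & Wermuth (1989) as a common generalization of undirected graphs and directed acyclic graphs (DAGs). Under their *LWF-Markov property*, two CGs define the same model when they have the same skeleton and complexes, and each equivalence class has a largest element (Frydenberg, 1990). Roverato (2005) characterized these largest CGs by a local rule on meta-arrows. He gave parallel results for DAGs and for CGs with no flags, on which the LWF property agrees with the AMP property of Andersson *et al.* (2001).

Those results identify the graphs that stand for CG models. This paper asks what distinguishes the models themselves among all conditional independence models. There are many competitors, including other interpretations of CGs (Drton, 2009), ancestral graphs (Richardson & Spirtes, 2002), graphs with four types of edges (Lauritzen & Sadeghi, 2018) and lists of statements that come from no graph (Drton & Xiao, 2010).

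The likelihood provides one point of comparison. A Gaussian LWF model is curved in general, but its log-likelihood is strictly concave in suitable coordinates. In contrast, Drton & Richardson (2004) found several modes in the bivariate seemingly unrelated regressions model, which is both an AMP model and an ancestral graph model; see also Drton & Eichler (2006).

The closest general result that we know is due to Matúš (2012), who showed that a log-convex conditional independence model is an undirected graphical model. Log-convexity is much stronger than uniqueness of the estimate, and already excludes the DAG $a\to v\leftarrow b$. In approximation theory, sets with unique nearest points are called Chebyshev sets, and for many Bregman distances they are convex (Bauschke *et al.*, 2009). The same DAG shows that this conclusion fails for the Gaussian likelihood.

We show that uniqueness of the maximum likelihood estimate characterizes LWF models. As in the definition of Markov equivalence, the sample spaces are allowed to vary: each vertex carries a Gaussian vector. It suffices to assume uniqueness when these vectors have dimension three. We do not settle whether dimension one or two would suffice.

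Section 2 gives the notation, and section 3 states the characterization and reduces it to a graphical problem. Section 4 develops the analytic tools. The graph is constructed in section 5, and section 6 verifies that it encodes the given statements.

## 2. Preliminaries

We refer to Lauritzen (1996) for standard notions. Unions are often written by juxtaposition, so that $Dab=D\cup\{a,b\}$.

### 2.1. Graph terminology

Every CG $G$ on a finite set $V$ has a *level* function $\lambda$, constant on chain components and strictly increasing along arrows. A path is *ascending* if its levels never decrease. The *descendants* of a set are the vertices reached from it by ascending paths, including its own vertices.

A path is *induced* if it has no chord. A *complex* is an induced path $a\to v_1-\cdots-v_m\leftarrow b$ with $m\geq1$. A set $C$ *separates* $a$ and $b$ if it does so in the moral graph of the smallest ancestral set containing $abC$.

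**Definition 1**
*A set $B$ is* rooted *if some vertex of $B$, called a root, reaches every vertex of $B$ by an ascending path within $B$. Its level $\lambda(B)$ is the least level of its vertices. A rooted set $B$* feeds *a rooted set $B'$ if $BB'$ is rooted and $\lambda(B)<\lambda(B')$.*

The roots of a rooted set are its vertices of least level. Further properties, labelled *R.1* to *R.4*, are collected in appendix A.

### 2.2. Gaussian conditional independence models

A *list* $\mathcal L$ is a set of statements $(a,b\mid C)$, where $a\neq b$ and $C\subseteq V\setminus\{a,b\}$. For Gaussian vectors, every statement about sets of vertices is equivalent to such a list.

Given dimensions $k=(k_v)_{v\in V}$, let $M(\mathcal L,k)$ be the set of positive definite concentration matrices of centred Gaussian vectors $(X_v)$, with $X_v\in\mathbb R^{k_v}$, such that $X_a\perp X_b\mid X_C$ for every listed statement. We allow $k_v=0$, put $n=\sum k_v$, and identify symmetric matrices with quadratic forms.

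The model is defined by polynomial equations and is invariant under multiplication of any coordinate by a non-zero number. If the coordinates are divided into two groups, with dimensions $k'$ and $k''$, then

$$K'\oplus K''\in M(\mathcal L,k)\iff K'\in M(\mathcal L,k')\text{ and }K''\in M(\mathcal L,k'').\tag{1}$$

Up to constants, the log-likelihood for a sample covariance matrix $S$ is
$$\ell_S(K)=\log\det K-\operatorname{tr}(SK).$$

**Definition 2**
*A model $M$ is* uniquely estimable *if, for every positive definite $S$, the function $\ell_S$ has exactly one global maximizer $\pi(S)$ in $M$.*

Write $M(G,k)$ for the model defined by the separations of a CG $G$. The following facts are classical (Lauritzen & Wermuth, 1989; Frydenberg, 1990; Lauritzen, 1996).

**Theorem 1**
*(i) A law belongs to $M(G,k)$ if and only if, for every $i$, the conditional density of the variables of level $i$, given those of lower level, is proportional to $\exp(-F_i/2)$, where the quadratic form $F_i$ has no product between a vertex of level $i$ and a distinct vertex not adjacent to it.*

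*(ii) CGs with the same skeleton and complexes define the same models.*

*(iii) $M(G,k)$ is an analytic submanifold of codimension $\sum k_ak_b$, summed over the non-adjacent pairs. The canonical parameters of the densities in (i) range over an open convex set, on which $\ell_S$ has negative definite Hessian. Thus $\ell_S$ has one stationary point, which is its maximizer and is analytic in $S$.*

## 3. The characterization

**Theorem 2**
*Let $\mathcal L$ be any list, and let $k_v\geq3$ for every $v\in V$. The following conditions are equivalent:*

*(i) $M(\mathcal L,k)$ is uniquely estimable;*

*(ii) for every positive definite $S$, $\ell_S$ has exactly one local maximum on $M(\mathcal L,k)$;*

*(iii) $M(\mathcal L,k)=M(G,k)$ for some CG $G$.*

The proof separates into an analytic and a graphical assertion.

**Definition 3**
*A CG* represents *$\mathcal L$ if its non-adjacent pairs are exactly the pairs $a,b$ for which some $(a,b\mid C)$ is listed, and every listed statement is a separation.*

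**Proposition 1**
*If $G$ represents $\mathcal L$ and $M(\mathcal L,k)$ is uniquely estimable, then $M(\mathcal L,k)=M(G,k)$.*

*Proof.* Clearly $M(G,k)\subseteq M(\mathcal L,k)$. Denote the respective estimates by $\pi_G$ and $\pi$. Both are continuous (see lemma 1).

Choose one listed statement for each non-adjacent pair, and let $\Phi$ collect the corresponding conditional cross-covariances. At the identity, the derivative of $\Phi$ extracts the covariance blocks of these pairs, so it is surjective. By analyticity, it is surjective at $K=\pi_G(S)$ for a dense set of matrices $S$. Near such a $K$, the set $\Phi^{-1}(0)$ is a manifold of the same dimension as $M(G,k)$. Hence the two models coincide near $K$.

Put $S_t=(1-t)K^{-1}+tS$ for $0\leq t\leq1$, so that $\pi_G(S_t)=K$. The set of $t$ with $\pi(S_t)=K$ contains zero and is closed. It is open because the models coincide near $K$. Thus $\pi(S)=\pi_G(S)$ on a dense set, and hence everywhere. Each model is the range of its estimate, and the result follows. ∎

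**Proposition 2**
*If $M(\mathcal L,k)$ is uniquely estimable for $k\equiv3$, then some CG represents $\mathcal L$.*

This proposition is proved in sections 4–6.

*Proof of theorem 2.* Theorem 1 gives (iii) $\Rightarrow$ (ii). Since maximizers exist, (ii) implies (i).

Unique estimability passes to smaller dimensions. Indeed, by invariance under changes of sign, the estimate for $S'\oplus I$ is block diagonal. By (1), every maximizer $K'$ for $S'$ then gives a maximizer $K'\oplus I$, so $K'$ is unique. Therefore (i) implies (iii) by propositions 2 and 1. ∎

**Corollary 1**
*The models $M(\mathcal L,k)$ are uniquely estimable for all $k$ if and only if there is a CG $G$ with $M(\mathcal L,k)=M(G,k)$ for all $k$. These families of models correspond bijectively to the largest CGs, that is, to the CGs in which every meta-arrow has a substantial arrowhead.*

*Proof.* The first assertion follows from theorem 1 and the two propositions. Every CG has a Gaussian law whose conditional independencies are exactly its separations (Peña, 2011), so inequivalent CGs have different models. The description of the largest CGs is Theorem 9 of Roverato (2005). ∎

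## 4. Degeneration of uniquely estimable models

We write $\preceq$ for the order on quadratic forms. Uniqueness is equivalent to a weak form of convexity, which is preserved under limits.

**Lemma 1**
*Let $M$ be a non-empty, relatively closed set of positive definite $n\times n$ matrices, invariant under positive scalar multiplication. It is uniquely estimable if and only if, for all $K_1,K_2\in M$, there is $K\in M$ with*
$$K\preceq (K_1+K_2)/2,\qquad (\det K)^2\geq\det K_1\det K_2.\tag{2}$$
*In that case:*

*(i) $\pi$ is continuous, and $\pi(S)$ is fixed by every linear symmetry of $M$ that fixes $S$;*

*(ii) $\pi(R^{-1})\preceq nR$, and $\det\pi(R^{-1})\geq e^{-cn}\det K$ whenever $K\in M$ and $K\preceq cR$;*

*(iii) every non-empty set $\{K\in M:\ell_S(K)\geq c\}$ is contractible.*

*Proof.* See the appendix.

Let $M=M(\mathcal L,k)$ be uniquely estimable. Choose linear coordinates $(x,z)$ on $\mathbb R^n$, and an odd positive exponent $m_j$ for each $z_j$. For $\varepsilon\neq0$, let $M_\varepsilon$ be the model expressed in the coordinates $(x,w)$, where $w_j=\varepsilon^{-m_j}z_j$. The *limit model* $M_0$ consists of the positive definite limits of elements of $M_\varepsilon$ as $\varepsilon\downarrow0$.

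Put $L=\{z=0\}$. The restrictions to $L$ of a linear form $\xi$ and of a space $\mathcal S$ of linear forms are written $\xi_L$ and $\mathcal S_L$, and are regarded as forms in $x$.

**Lemma 2**
*Suppose that $M_0\neq\emptyset$. Then:*

*(i) $M_0$ is uniquely estimable, and its estimates are the limits of those of $M_\varepsilon$;*

*(ii) $M_0$ is invariant under $w\mapsto-w$;*

*(iii) if $\xi\perp\eta\mid\mathcal S$ throughout $M$, then every law in $M_0$ satisfies $\xi_L\perp\eta_L\mid\mathcal S_L+\mathcal W$ for some space $\mathcal W$ of forms in $w$.*

*Proof.* See the appendix.

Part (ii) is where the algebraic nature of the model is essential. It implies that $x$ and $w$ are independent under the estimate whenever they are uncorrelated under $S$. The space $\mathcal W$ can then be omitted.

For positive quantities or forms depending on $\tau\geq1$, we use $\lesssim$ for inequality up to a constant factor, and $\asymp$ for such inequalities in both directions.

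**Definition 4**
*A linear form $u$ on $L$ is* feasible *if there are $K_\tau\in M_0$ with*
$$K_\tau\asymp R_\tau:=|x|^2+|w|^2+\tau u^2.$$

Feasibility says that the model can impose the relation $u=0$ with arbitrary precision. By lemma 1(ii), we may always take $K_\tau=\pi(R_\tau^{-1})$.

**Lemma 3**
*Suppose that $\xi\perp\eta\mid\mathcal S$ throughout $M$, and that $\xi_L,\eta_L$ are linearly independent modulo $\mathcal S_L$. Then $\xi_L+\eta_L+s$ is not feasible for any $s\in\mathcal S_L$.*

*Proof.* Under $R_\tau$, the variance of $\xi_L$ given $\mathcal S_L$ is bounded below, whereas its variance given $\mathcal S_L$ and $\eta_L$ is $O(1/\tau)$. If the form were feasible, the same would hold under $\pi(R_\tau^{-1})$. But there the two variances are equal by lemma 2. ∎

## 5. Construction of the chain graph

We prove proposition 2 by induction on $|V|$, the case $|V|\leq2$ being immediate. The models $M(\mathcal L,k)$ are uniquely estimable for all $k\leq3$. Hence, for every proper subset $U$, some CG $G^U$ represents the list
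$$\{(a,b\mid C\cap U):(a,b\mid C)\in\mathcal L,\ a,b\in U\}.$$
By proposition 1, $G^U$ defines the same models as this list in these dimensions.

Call $a$ and $b$ *non-adjacent* if some $(a,b\mid C)$ is listed. This defines the skeleton of $\mathcal L$. For each such pair, fix a listed conditioning set $C(a,b)$ of least cardinality.

A *complex of $\mathcal L$* is an induced path with non-adjacent ends $a,b$ whose interior avoids $C(a,b)$, and which has no proper subpath of this kind. By *R.1* and *R.3*, the complexes of $G^U$ are exactly the complexes of $\mathcal L$ within $U$.

We now call a non-empty subset of $V$ *rooted* if any two of its vertices are joined within it by an induced path containing no complex. By *R.1*, this agrees with definition 1 in each $G^U$. Directly from the definitions,

$$C(a,b)\text{ meets every rooted set containing the non-adjacent vertices }a,b.\tag{3}$$

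**Definition 5**
*A* collider *$(d,Q,E)$ consists of disjoint sets $\{d\},Q,E$ and a vertex $e\in E$ not adjacent to $d$, such that $Q$, $E$, $Qd$ and $QE$ are rooted and $C(d,e)$ avoids $QE$. If $E=\{e\}$, we call $Q$ a* sink *for $(d,e)$.*

The interior of a complex is a sink for its ends. By (3), the union $QEd$ of a collider is not rooted. Conversely, *R.2* and *R.3* give the following rule:

$$\text{if }D,Da,Db\text{ are rooted, and }Dab\neq V\text{ is not, then }D\text{ is a sink for }(a,b).\tag{4}$$

### 5.1. Two local rules

A *configuration* is a family of rooted sets $B_j$ in which no vertex occurs more than three times. Each occurrence of $v$ in a set $B_j$ is given its own coordinate $X_{v,j}$ of $X_v$, and no other coordinates are used. Let $x_j$ be one of the coordinates belonging to $B_j$.

A configuration may also have *ties* $x_i=x_j+x_l$. The set $B_i$ is the *head* of the tie and must occur in no other tie. A set occurring in no tie is *untied*. Ties are needed only in section 6.

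A configuration specifies a limit model. As $z$ we take a basis of the differences $X_{v,j}-X_{v',j}$, with exponent three, and the forms $x_i-x_j-x_l$ of the ties, with exponent one. As $x$ we take the $x_j$ of the sets that are not heads. Thus $X_{v,j}=x_j$ on $L$. Other choices of the representatives and the basis alter $M_0$ only by a fixed linear change of $w$, which does not affect feasibility.

A *part* is a subfamily not joined to the remaining sets by a tie. By (1), the limit model contains the direct sums of the limit models of complementary parts. Conversely, a feasible form involving only one part is feasible for that part alone. Indeed, by sign symmetry, the estimates for $R_\tau^{-1}$ in $M_\varepsilon$ are block diagonal, and they converge by lemma 2.

**Lemma 4**
*Suppose that the union $U$ of a configuration is a proper subset of $V$, and that in $G^U$ the head of every tie is fed by its other two sets. For a choice of $z$ depending only on $G^U$ and the sets, $M_0$ contains $K+|w|^2$ whenever $K$ is $|x|^2$, or is obtained from it in one of these ways:*

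*(i) by replacing $x_i^2+x_j^2$ with any positive definite form in $x_i,x_j$, where $B_iB_j$ is rooted;*

*(ii) by replacing $x_i^2$ with $\tau(x_i-\alpha x_j-\beta x_l)^2$, where $B_j$ and $B_l$ feed $B_i$.*

*In particular, $x_i-x_j$ is feasible in case (i), and $x_i-x_j-x_l$ is feasible in case (ii).*

*Proof.* See the appendix.

Lemma 4 supplies relations on proper subsets of $V$. The next lemma uses uniqueness to combine them.

**Lemma 5**
*In a configuration, let $x_0,x_1,x_2,(x_j)_{j\in J}$ be a basis of the forms on $L$, with $B_1$ and $B_2$ untied. Suppose that some statement valid throughout $M$ restricts on $L$ to $x_1\perp x_2\mid x_J$. Let $\Lambda$ be the set of vectors $c$ for which*
$$x_0+c_1x_1+c_2x_2+\sum_{j\in J}c_jx_j$$
*is feasible. Call an index $j$* active *if $B_j$ is untied and $c_j\neq0$ for some $c\in\Lambda$. If $1$ and $2$ are active, then $\Lambda$ contains a point whose active coordinates can be changed arbitrarily without leaving $\Lambda$.*

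*Proof.* See the appendix.

We can now state the two rules.

**Lemma 6**
*(i) Let $(d,Q,E)$ be a collider. Let $B,B'$ be rooted sets, each meeting $\{d,e\}\cup C(d,e)$, such that $QB$ and $QB'$ are rooted proper subsets of $V$. Then no listed statement $(p,q\mid C)$ with $p\in B$ and $q\in B'$ has $C$ meeting $Q$ and avoiding $BB'$.*

*(ii) If $Q$ is a sink for both $(d,p)$ and $(d,q)$, where $p,q$ are distinct and non-adjacent, then $C(p,q)$ avoids $Q$.*

*Proof.* (i) Take $(B_0,\ldots,B_4)=(Q,\{d\},E,B,B')$, with no ties. The coordinates $X_{d,1}$ and $X_{e,2}$ are independent given $X_{C(d,e)}$ and the coordinates of $d$ and $e$ belonging to $B_3,B_4$. This restricts to $x_1\perp x_2\mid x_3,x_4$.

Each $x_0-x_j$ is feasible, by lemma 4 applied to the part $\{B_0,B_j\}$ and to each remaining set separately. By lemma 5, $x_0+x_3+x_4$ is feasible. For a statement as in (i), however, the restricted conditioning space contains $x_0$ and lies in the span of $x_0,x_1,x_2$. This contradicts lemma 3.

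(ii) Give coordinates only to vertices of $Qdpq$. The statement for $(d,p)$ then conditions on $X_q$ or on nothing, and that for $(d,q)$ conditions on $X_p$ or on nothing. If both are marginal, then $X_d\perp X_p\mid X_q$, since the law is Gaussian. Thus, after exchanging $p$ and $q$ if necessary, this statement always holds. Use it in the proof of (i), with $E=B=\{p\}$ and $B'=\{q\}$. ∎

**Lemma 7**
*Let $D$ be a sink for $(a,b)$. There is no collider $(d,Q,E)$ with $QEd\neq V$, $d\in D$ and $b\in Q\subseteq Db$.*

*Proof.* See the appendix.

### 5.2. A terminal chain component

We seek a CG with the skeleton and complexes of $\mathcal L$. If there is no complex, the undirected skeleton will do. If $V$ is itself a complex, we orient its two end edges inwards. Assume therefore that complexes exist and are proper subsets of $V$. As in the construction of DAGs by Dor & Tarsi (1992), we look for a set that can be placed last.

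A sink is *maximal* if adding any single vertex fails to give a sink for the same pair. Among the maximal sinks of all pairs, choose one with the fewest vertices. Call it $D$, and its pair $(a,b)$. By (4) and maximality, every vertex $f\notin D$ adjacent to $D$ is of at least one of the following types:

(α) $Df$ is not rooted;

(β) $D$ is a sink for $(f,f')$, for some $f'\in\{a,b\}$;

(γ) $f\in C(a,b)$, and $Df$, $Dfa$ and $Dfb$ are rooted.

The vertices $a$ and $b$ are of type (β).

**Lemma 8**
*No complex has an end in $D$.*

*Proof.* Suppose that $(d,v_1,\ldots,v_m,e)$ is a complex with $d\in D$. Enlarge its interior, one vertex at a time, to a maximal sink for $(d,e)$. This sink omits $d$, so by the choice of $D$ it is not contained in $D$. Let $f$ be its first vertex outside $D$, counting $v_1,\ldots,v_m$ first and then the added vertices.

If $f=v_j$, put $Q=\{v_1,\ldots,v_j\}$ and $E=\{v_{j+1},\ldots,v_m,e\}$. Otherwise, let $Q$ be the sink obtained on adding $f$, and put $E=\{e\}$. In both cases $(d,Q,E)$ is a collider, and $Y=Qd\setminus\{f\}$ is a rooted subset of $D$.

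Moreover, $QEd\neq V$. In the first case this set is the complex. In the second, equality would force $\{e,f\}=\{a,b\}$ and $D=Y$. Then $Ye$ would be rooted, although $Y\setminus\{d\}$ is a sink for $(d,e)$.

If $f$ is of type (γ), apply lemma 6(i) with $B=Da$ and $B'=Db$. Both sets contain $d$, and $QB=Dfa$ and $QB'=Dfb$ are rooted and proper. The statement $(a,b\mid C(a,b))$ gives a contradiction.

If $f$ is of type (β), the sink $D$ for $(f',f)$ contradicts lemma 7.

Finally, let $f$ be of type (α). In $G^{Df}$, take an ascending path within $D$ from a root of $D$ to a root of $Y$. Add its vertices to $Y$ in reverse order, obtaining rooted sets $Y=Y_0\subseteq\cdots\subseteq Y_r$. The set $Y_0f=Qd$ is rooted. The set $Y_rf$ is not, since it contains a root of $D$ and $Df$ is not rooted. Thus, for some $j$, we have $Y_{j+1}=Y_jf'$ with $Y_jf$ rooted and $Y_jff'$ not rooted. By (4), $Y_j$ is a sink for $(f',f)$, and lemma 7 is contradicted again. ∎

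**Lemma 9**
*Every induced path with ends outside $D$ and non-empty interior within $D$ is a complex.*

*Proof.* By lemma 8, it suffices to show that the path contains a complex. Suppose that it does not, and call its ends $p,q$. Then $C(p,q)$ meets $D$, by (3).

Type (α) cannot occur, because a connected set $Df$ that is not rooted contains a complex with an end in $D$. Hence $Dp$ and $Dq$ are rooted, and the given path shows that $Dpq$ is rooted too.

We use the following observation, and its counterpart with $p$ and $q$ exchanged:

$$\text{if }D\text{ is a sink for }(p,p'),\ p'\neq q\text{ and }Dpp'q\neq V,\text{ then }Dq\text{ is a sink for }(p,p').\tag{5}$$

To prove it, work in $G^{Dpp'q}$. By *R.2*, both $p$ and $p'$ feed $D$. Since $Dpq$ is rooted and $p,q$ are non-adjacent, we have $\lambda(q)\geq\lambda(D)$. Therefore $p$ and $p'$ feed $Dq$, and *R.3* and (4) give (5).

Suppose first that $p,q$ are both of type (β), with partners $p',q'\in\{a,b\}$. We have $p'\neq q$ and $q'\neq p$, because $C(p,q)$ meets $D$. Also $p'\neq q'$, by lemma 6(ii). The four vertices are thus distinct. By (5), $Dq$ is a sink for $(p',p)$ and $(q,Dp,\{q'\})$ is a collider. This contradicts lemma 7.

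We may therefore assume that $q$ is of type (γ). If $p\in\{a,b\}\cup C(a,b)$, lemma 6(i) is contradicted by the sink $D$ and the sets $\{p\},\{q\}$. Otherwise $p$ is of type (β), say with partner $a$, and $Dq$ is a sink for $(p,a)$ by (5). Two cases remain.

If $Dpb$ is rooted, then so is $Dpqb$, because any two of its vertices lie in $Dpb$, $Dpq$ or $Dqb$. Apply lemma 6(i) to the collider $(p,Dq,\{a\})$, with $B=\{a\}$ and $B'=Dpb$. The statement $(a,b\mid C(a,b))$ gives a contradiction.

If $Dpb$ is not rooted, then $Dq$ is also a sink for $(p,b)$, by (4) and (5). Lemma 6(ii) now contradicts $q\in C(a,b)$. ∎

**Proposition 3**
*There is a CG $G$ with the skeleton and complexes of $\mathcal L$.*

*Proof.* Add $D$ to $G^{V\setminus D}$ as a last chain component. The complexes avoiding $D$ are the required ones. Those of $G$ meeting $D$ are the paths in lemma 9, so they are complexes of $\mathcal L$.

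Conversely, a complex of $\mathcal L$ meeting $D$ has its ends outside $D$, by lemma 8. It therefore contains one of the paths in lemma 9, and equals that path by minimality. ∎

## 6. Verification of the listed statements

It remains to show that every listed statement is a separation in the graph $G$ of proposition 3. By theorem 1(ii), for a proper subset $U$ the induced subgraph $G_U$ defines the same models as $G^U$, and can replace it in lemma 4.

**Lemma 10**
*The descendants in $G$ of the interior of a complex form a sink for its ends $p,q$.*

*Proof.* Start with the interior and add descendants one at a time along ascending edges. Let $Q$ be the current sink and $f$ the next vertex. The sets $Qf$, $Qfp$ and $Qfq$ are rooted, so we only have to exclude $f\in C(p,q)$.

Suppose that $f\in C(p,q)$. If $f,p$ were non-adjacent, $C(f,p)$ would meet $Q$ by (3), contrary to lemma 6(i) with $B=\{f\}$ and $B'=\{p\}$. Thus $f$ is adjacent to $p$, and similarly to $q$. But then $p\to f\leftarrow q$ is a complex, so $f\notin C(p,q)$. ∎

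*Proof of proposition 2.* Suppose that a listed statement $(a,b\mid C)$ is not a separation. By *R.4*, there is a *link*
$$P_0,Z_1,P_1,\ldots,Z_m,P_m.$$
Here the $P_i$ are rooted sets avoiding $C$, with $a\in P_0$ and $b\in P_m$. Each $Z_i$ is a chain component that meets $C$ and has a parent in each of $P_{i-1}$ and $P_i$. Choose $m$ as small as possible.

*Case $m=0$.* A rooted induced path joins $a$ and $b$ and avoids $C$. If its vertex set $U$ is proper, this contradicts *R.3* in $G^U$. If $U=V$, then $C=\emptyset$. Hence $C(a,b)=\emptyset$, contrary to (3).

*Case $m=1$.* Write $u\approx v$ if some rooted set avoiding $C$ contains both vertices. Thus $a\not\approx b$. Among the chain components having a descendant in $C$ and parents $p\approx a$ and $q\approx b$, choose one, $T$, of least level.

We claim that $p\not\approx b$. Otherwise, take rooted sets witnessing $p\approx a$ and $p\approx b$. If $p$ is a root of either, their union is rooted and $a\approx b$. If it is a root of neither, both contain a parent of the component of $p$, contrary to the choice of $T$. Similarly, $q\not\approx a$.

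It follows that $p,q$ are distinct. They are also non-adjacent, since an ascending edge from $q$ to $p$ would give $p\approx b$, and symmetrically. They are therefore the ends of a complex with interior in $T$. By lemma 10, the set $Q$ of descendants of $T$ is a sink for $(p,q)$.

Let $B,B'$ witness $p\approx a$ and $q\approx b$. The sets $QB,QB'$ are rooted and omit $q,p$, respectively. Since $C$ meets $Q$ and avoids $BB'$, the statement $(a,b\mid C)$ contradicts lemma 6(i).

*Case $m\geq2$.* By *R.4*, the $Z_i$ are distinct, and we may assume that no vertex lies in three of the $P_i$. The link is then a configuration. Write $y_i$ and $s_i$ for the representative coordinates of $P_i$ and $Z_i$, and impose the ties
$$s_i=y_{i-1}+y_i\qquad(1<i<m).$$
The forms $y_1,y_0,y_m,s_1,\ldots,s_m$ are a basis on $L$, and the listed statement restricts to $y_0\perp y_m\mid s_1,\ldots,s_m$.

The form $y_1+y_0-s_1$ is feasible by lemma 4, applied to the parts
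$$\{P_0,Z_1,\ldots,P_{m-1}\},\qquad\{Z_m\},\qquad\{P_m\}.$$
Their unions are proper, because the first omits $Z_m\cap C$ and the others omit $Z_1\cap C$. Symmetrically, $y_{m-1}+y_m-s_m$ is feasible.

Since $y_{m-1}=\pm y_1$ modulo $s_2,\ldots,s_{m-1}$, lemma 5 applies with $x_0=y_1$, and the indices of $y_0,y_m,s_1,s_m$ are active. Consequently,
$$y_0+y_1+s\quad\text{is feasible for some }s\in\operatorname{span}(s_2,\ldots,s_{m-1}).\tag{6}$$
This form is also feasible for the part consisting of $P_0,\ldots,P_{m-1}$ and $Z_2,\ldots,Z_{m-1}$, whose union $U$ is proper.

Let $p\in P_1$ be a parent of $Z_2$. Minimality of $m$ gives $p\neq a$. Moreover, $C\cap U$ separates $a$ and $p$ in $G_U$. Otherwise, the first set of a link between them would contain $a$ and either $p$ or a parent of some $Z_i$ with $1<i<m$. Both possibilities give a shorter link from $a$ to $b$.

Thus $X_a\perp X_p\mid X_{C\cap U}$ holds throughout the model of this part. It restricts to $y_0\perp y_1\mid s_2,\ldots,s_{m-1}$, so (6) contradicts lemma 3.

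Every listed statement is therefore a separation, and $G$ represents $\mathcal L$. ∎

## 7. Discussion

Theorem 2 gives a dichotomy. Either the log-likelihood is strictly concave in coordinates that do not depend on the data, or some non-singular sample covariance matrix has more than one global maximizer. This applies to AMP and multivariate regression CGs, to ancestral graphs, and to any other Markov property. Their models are uniquely estimable in all dimensions exactly when they are also LWF models, as happens for AMP CGs with no flags. The largest CGs thus acquire a meaning that does not depend on a prior choice of Markov property.

Three coordinates per vertex were used to let the sets of a configuration overlap. We expect that uniqueness for scalar variables alone also forces a CG model, but have not proved it.

The Gaussian assumption matters. For discrete variables, the statements $(b,d\mid a)$ and $(a,c\mid d)$ are linear constraints on the conditional distribution of $(X_b,X_c)$ given $(X_a,X_d)$. The estimate is therefore unique for positive counts, although no CG represents this list.

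## Appendix

### Appendix A: Some properties of rooted sets

The following statements hold in every CG.

*R.1* A non-empty set is rooted if and only if any two of its vertices are joined within it by an induced path containing no complex.

*R.2* If $P,Q,E,PQ,QE$ are rooted but $PQE$ is not, then $P$ and $E$ feed $Q$.

*R.3* A set separating $a$ and $b$ meets every rooted set containing both. If $a,b$ are non-adjacent and both feed $D$, then $Dab$ is not rooted, and every set separating them avoids $D$.

*R.4* If $C$ does not separate $a$ and $b$, there is a link between them, as defined in section 6. In a shortest link the $Z_i$ are distinct, and the $P_i$ can be chosen so that no vertex lies in three of them.

For *R.1*, call a walk a *valley* if its levels are first non-increasing and then non-decreasing. An induced path is a valley exactly when it contains no complex. In a rooted set, any two vertices are joined by a valley through a root, and taking shortcuts preserves this property. Conversely, a valley starting at a vertex of least level is ascending.

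For *R.2*, suppose that $\lambda(P)\geq\lambda(Q)$. A root of $Q$ is then a root of $PQ$, so a root of $QE$ is a root of $PQE$. The same argument applies to $E$.

For *R.3*, a valley between $a$ and $b$ consists of their ancestors, so a separating set must meet it. If non-adjacent vertices $a,b$ feed $D$, neither can be reached from another vertex of $Dab$ by an ascending path within that set. They are parents of the component containing the roots of $D$. They are therefore joined in the moral graph of every ancestral set meeting $D$.

For *R.4*, we use the criterion of Studený (1998); see also Lauritzen & Sadeghi (2018). A *section* of a walk is a maximal undirected subwalk. If $C$ does not separate $a$ and $b$, some walk joins them on which a section meets $C$ exactly when it is entered by arrows at both ends. Let the $Z_i$ be the components containing these sections. The remaining stretches are valleys avoiding $C$, and their vertex sets are the $P_i$.

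A repeated component allows the link to be shortened. Next, reduce each $P_l$ with $0<l<m$ to two ascending paths from a root to parents of $Z_l$ and $Z_{l+1}$. If a vertex lies in $P_i$, $P_l$ and $P_j$, where $i<l<j$, it has an ascending path within $P_l$ to one of these parents. Add that path to both $P_i$ and $P_j$. Everything between them can then be replaced by one component, which again shortens the link.

### Appendix B: Proofs

*Proof of lemma 1.* The upper level sets of $\ell_S$ in the positive definite cone are compact, locally uniformly in $S$. Hence maximizers exist, and a unique maximizer is continuous in $S$. Uniqueness also gives the rest of (i).

Optimizing over scalar multiples shows that $\operatorname{tr}\{R^{-1}\pi(R^{-1})\}=n$. This gives the first inequality in (ii), and comparison of likelihoods gives the second.

For (iii), use the homotopy $H(K,t)=\pi\{(1-t)K^{-1}+tS\}$ from the identity to the constant $\pi(S)$. The point $H(K,t)$ maximizes $(1-t)\ell_{K^{-1}}+t\ell_S$, whereas $K$ maximizes $\ell_{K^{-1}}$. Thus $\ell_S(H(K,t))\geq\ell_S(K)$.

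To obtain (2), put $\bar K=(K_1+K_2)/2$ and $\mu=(\log\det K_1+\log\det K_2)/2$. The function $\varphi(S)=\max_M\ell_S$ is convex and has the continuous subgradient $-\pi(S)$, so it is differentiable. Moreover, $\varphi(S)+\operatorname{tr}(S\bar K)\geq\mu$. For $t>0$, the function
$$\varphi(S)+\operatorname{tr}(S\bar K)+t(\operatorname{tr}S-\log\det S)$$
therefore has a positive definite minimizer. There $\pi(S)=\bar K+tI-tS^{-1}$, and consequently
$$\pi(S)\preceq\bar K+tI,\qquad\log\det\pi(S)=\varphi(S)+\operatorname{tr}\{S\pi(S)\}\geq\mu-tn.$$
A limit point as $t\downarrow0$ satisfies (2).

Conversely, suppose that (2) holds and that $K_1\neq K_2$ both maximize $\ell_S$. Then $\ell_S(K)\geq\max_M\ell_S+\operatorname{tr}\{S(\bar K-K)\}$, which forces $K=\bar K$. This contradicts the strict concavity of $\ell_S$ on the positive definite cone. ∎

*Proof of lemma 2.* (i) For fixed $K$, the distance from $K$ to $M_\varepsilon$ is semi-algebraic in $\varepsilon$, so it has a limit as $\varepsilon\downarrow0$. Every point of $M_0$ is thus approached along all small positive $\varepsilon$. Property (2) passes to $M_0$ by compactness, and lemma 1 applies. The estimates in $M_\varepsilon$ remain in a compact set of positive definite matrices, and each limit point maximizes $\ell_S$ on $M_0$.

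(ii) We use two facts about real Milnor fibres. Let $\mathcal X$ be a real algebraic set, and let $f$ be a polynomial vanishing at $o\in\mathcal X$. Denote by $F(\delta,\varepsilon)$ the intersection of $\mathcal X\cap\{f=\varepsilon\}$ with the closed ball of radius $\delta$ about $o$. For all sufficiently small $0<\delta'<\delta$, and then all sufficiently small $\varepsilon>0$:

1. The inclusion $F(\delta',\varepsilon)\subseteq F(\delta,\varepsilon)$ is a homotopy equivalence. This follows from semi-algebraic triviality (Bochnak *et al.*, 1998, section 9.3).
2. The Euler characteristics of $F(\delta,\varepsilon)$ and $F(\delta,-\varepsilon)$ have the same parity (McCrory & Parusiński, 1997). These sets are the fixed points of conjugation on two homeomorphic complex Milnor fibres.

Fix $K\in M_0$. After denominators are cleared, the equations of $M_\varepsilon$ define a real algebraic set whose fibres over $\varepsilon\neq0$ agree with $M_\varepsilon$ near $K$. Apply the two facts with $o=(K,0)$ and $f=\varepsilon$.

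The upper level sets of $\ell_{K^{-1}}$ form a neighbourhood base at $K$. Given $\delta$, we can therefore place one of them between the balls of radii $\delta'$ and $\delta$, for a suitable $\delta'$. For small $\varepsilon>0$, its intersection with $M_\varepsilon$ is non-empty, and hence contractible by lemma 1(iii). The homotopy equivalence in the first fact factors through this intersection, so $F(\delta,\varepsilon)$ is contractible.

By the second fact, $F(\delta,-\varepsilon)$ is non-empty. Thus $K$ is also a limit of elements of $M_{-\varepsilon}$. Since the exponents are odd, $M_{-\varepsilon}$ is the image of $M_\varepsilon$ under $w\mapsto-w$, and (ii) follows.

(iii) In the coordinates $(x,w)$, every fixed form $\xi$ converges to $\xi_L$. Decompose $\mathcal S$ into the forms vanishing on $L$ and a complement. The complement converges to $\mathcal S_L$. The other summand consists of forms in $w$ and, along a subsequence, converges in the Grassmannian to a space $\mathcal W$. Conditional covariances are continuous under these limits, since the limiting law is non-singular. ∎

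*Proof of lemma 4.* In each $B_j$, choose a root, which supplies $x_j$, and a spanning tree whose paths from the root are ascending. Use the differences along tree edges as the $z$-coordinates of exponent three. Give each such coordinate the level of its endpoint farther from the root, and give a tie coordinate the level of its head. For every $r$, the old and new coordinates of level at most $r$ span the same space.

The law with concentration form $K+|w|^2$ factorizes over levels, with conditional densities proportional to $\exp(-F_r/2)$. Here $F_r$ is a quadratic form in $x$ plus the squares of the $w$-coordinates of level $r$.

Express $F_r$ in the original coordinates. The tree terms are allowed by theorem 1(i). By the hypotheses, any remaining term that is not allowed is a multiple of $x_ix_j$, where $r=\lambda(B_i)\geq\lambda(B_j)$ and $B_iB_j$ is rooted. Its coefficient is $O(\varepsilon^{-2})$.

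An ascending path in $B_iB_j$ from the root of $B_j$ to that of $B_i$ provides equal or adjacent vertices $v\in B_i$ and $v'\in B_j$ with $\lambda(v')\leq\lambda(v)=r$. Replace $x_ix_j$ by the allowed product $X_{v,i}X_{v',j}$. In the coordinates $(x,w)$, these products differ by $O(\varepsilon^3)$, so $F_r$ changes by $O(\varepsilon)$.

For small $\varepsilon$, the modified conditional densities define a law in the model of $G^U$. These laws converge to the required one. Finally, $K\asymp|x|^2+\tau u^2$ can be arranged for each of the two stated forms $u$, which proves feasibility. ∎

*Proof of lemma 5.* We first show that $\Lambda$ contains the segment between two of its points whenever they differ in both $c_1$ and $c_2$.

Put $\xi=(x_1,x_2,x_J)$, and write the two feasible forms as $x_0-b_0(\xi)$ and $x_0-b_1(\xi)$. Define
$$g=b_1-b_0,\qquad b_t=b_0+tg,\qquad Q_t=|\xi|^2+\tau(x_0-b_t)^2.$$
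For $0\leq\theta\leq1$, let
$$H_\theta=(1-\theta)Q_0+\theta Q_1=Q_\theta+\tau\theta(1-\theta)g^2.$$
By lemma 2, the estimate for $(H_\theta\oplus I)^{-1}$ has the form $K_\theta\oplus W_\theta$ and is continuous in $\theta$. One of $Q_0,Q_1$ is at most $2H_\theta$. Their feasibility and lemma 1(ii) therefore give, uniformly in $\theta$,
$$K_\theta\preceq nH_\theta,\qquad W_\theta\preceq nI,\qquad\det K_\theta\det W_\theta\gtrsim\tau.\tag{7}$$

Complete the square to write
$$K_\theta=F(\xi)+\kappa\{x_0-r_\theta(\xi)\}^2.$$
By (7), $\kappa\leq n\tau$ and $F\leq n(|\xi|^2+\tau g^2)$. Now $F$ is the marginal concentration form of $\xi$, so it has no $x_1x_2$ term by lemma 2(iii).

Given $\xi$, choose $\alpha,\beta$ with $g(\xi+\alpha e_1)=g(\xi+\beta e_2)=0$. Both are $O(|\xi|)$, because the first two coefficients of $g$ are non-zero. The absence of the product term gives
$$F(\xi)\leq F(\xi)+F(\xi+\alpha e_1+\beta e_2)=F(\xi+\alpha e_1)+F(\xi+\beta e_2)\lesssim|\xi|^2.$$
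The determinant bound in (7) now forces $F\asymp|\xi|^2$, $\kappa\asymp\tau$ and $W_\theta\asymp I$.

Evaluating the first inequality of (7) at $x_0=b_\theta(\xi)$, we obtain
$$(r_\theta-b_\theta)^2\lesssim\tau^{-1}|\xi|^2+\theta(1-\theta)g^2.$$
Let $t(\theta)g$ be the orthogonal projection of $r_\theta-b_0$ on $g$. The last inequality, restricted to $g=0$, shows that $r_\theta=b_{t(\theta)}+O(\tau^{-1/2})$. At the endpoints it gives $t(0)=O(\tau^{-1/2})$ and $t(1)=1+O(\tau^{-1/2})$.

For fixed $0<t<1$ and large $\tau$, continuity provides $\theta$ with $t(\theta)=t$. Then $K_\theta\oplus W_\theta\asymp Q_t\oplus I$. Bounded values of $\tau$ impose no condition, so $x_0-b_t$ is feasible. This proves the segment property.

Rescaling all the coordinates of an untied set shows that $\Lambda$ is invariant under multiplication of the corresponding $c_j$ by any non-zero number. Let $\Gamma$ consist of the points of $\Lambda$ whose first two coordinates can be changed arbitrarily. By rescaling and the segment property, $\Gamma$ contains every $c\in\Lambda$ with $c_1c_2\neq0$. Such a point exists, since $1$ and $2$ are active; if necessary, take the midpoint of two witnesses.

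If $c\in\Gamma$ and $c'\in\Lambda$, then $(1-t)c+tc'\in\Gamma$ for $0\leq t<1$, as is seen by first choosing $c_1,c_2$ generically. Hence $\Gamma$ is convex and contains a point whose active coordinates are all non-zero. Rescaling and convexity allow these coordinates to take arbitrary values. ∎

*Proof of lemma 7.* Suppose that such a collider exists, and take the configuration
$$(B_1,B_2,B_3,B_4)=(Da,\{d\},Q,E),$$
without ties. Its limit model contains, for every $t$,
$$K_1=x_1^2+(x_2-2tx_1)^2+x_3^2+x_4^2+|w|^2,$$
$$K_2=x_1^2+x_2^2+(x_3-2tx_2-2tx_4)^2+x_4^2+|w|^2.$$

For $K_1$, apply lemma 4 to the part $\{B_1,B_2\}$. For $K_2$, apply it to $\{B_2,B_3,B_4\}$, where $B_2$ and $B_4$ feed $B_3$ by *R.2*. The remaining sets are treated separately. The same $w$ serves in both cases: $B_2$ is a singleton, and we may use the tree from $G^{Da}$ for $B_1$ and the trees from $G^{QEd}$ for $B_3,B_4$ throughout.

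Let $S_\theta$ be the identity, except for the entries $-\theta$ in positions $(x_1,x_3)$ and $(x_2,x_4)$ and their transposes, where $0<\theta<1$. By sign symmetry, $\pi(S_\theta)$ makes $(x_1,x_3)$, $(x_2,x_4)$ and $w$ independent.

The set $C(a,b)$ avoids $B_1B_2B_3$, and $C(d,e)$ avoids $B_2B_3B_4$. Lemma 2(iii) thus gives $x_1\perp x_3$ and $x_2\perp x_4$ under this estimate. Its likelihood is consequently the same for $S_\theta$ as for $I$, and is at most $-n$. Letting $\theta\uparrow1$, we find
$$\ell_{S_1}(K)\leq-n\qquad\text{for all }K\in M_0.\tag{8}$$

On the other hand, $\det K_1=\det K_2=1$. Their mean is $\bar K=I-tA+2t^2B$, where $A$ is the adjacency matrix of the path $1,2,3,4$ and $B$ is the form $x_1^2+(x_2+x_4)^2$. By (2), there is $K=\bar K-\Delta\in M_0$ with $\Delta\succeq0$ and $\det K\geq1$.

Let $t\to0$. Since $\det\bar K=1+O(t^2)$, we have $\Delta=O(t^2)$, and
$$K^{-1}=I+tA+t^2A^2-2t^2B+\Delta+O(t^3).$$
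By lemma 2(iii), $x_1$ and $x_3$ are independent given a space of forms in $x_4$ and $w$. Their covariances with unit forms in that space are $O(t^2)$ and $O(t)$, respectively. Hence $(K^{-1})_{13}=O(t^3)$, which means that $\Delta_{13}=-t^2+O(t^3)$.

Because $\Delta\succeq0$,
$$\operatorname{tr}(S_1\Delta)\geq\Delta_{11}+\Delta_{33}-2\Delta_{13}\geq-4\Delta_{13}=4t^2+O(t^3).$$
Finally, $\operatorname{tr}(S_1\bar K)=n+2t^2$. Therefore $\ell_{S_1}(K)\geq-n+2t^2+O(t^3)$, contrary to (8). ∎
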